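\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\FF}{\mathcal F}
\newcommand{\Fs}{\mathcal F_{\mathfrak s}}
\newcommand{\WW}{\mathcal W}
\newcommand{\JJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\OO}{\mathcal O}
\newcommand{\ld}{L^2(D)}
\newcommand{\hd}{H^1_0(D)}

\title{Approximation of a non-smooth shape optimization problem:\\ a short proof via the maximum principle}
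\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a shape optimization problem whose state equation contains a possibly non-differentiable nonlinearity and whose admissible shapes are sublevel sets of functions. Under a sign condition on the data, Betz proved that every $L^2$-locally optimal shape function is a limit of local minimizers of control problems on a fixed domain. That proof rests on a density theorem for the non-convex set of shape functions. We give a shorter proof in which local optimality is tested against a single kind of competitor, a shape with a small circular hole. The maximum principle then yields a lower bound for the approximating objectives on their whole admissible set. The conclusion is also stronger: all global minimizers of the approximating problems converge, and their states converge strongly.
\end{abstract}

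\section{Introduction}

In shape optimization, the unknown is the domain on which a PDE is solved. Fixed domain methods describe this domain by the sign of a function $g$ on a holdall domain $D$, and impose the Dirichlet condition by a large potential on $\{g>0\}$. The scheme considered here goes back to Neittaanm\"aki, Pennanen and Tiba \cite{npt}, and the class of shape functions comes from \cite{tiba}. Betz \cite{betz} extended this approach to non-smooth semilinear equations. Optimality systems for the approximating problems are derived in \cite{betz2}, and their limits are studied in \cite{betz3}.

The design problem of \cite{betz} is
\begin{equation}\tag{$P_\Omega$}\label{PO}
\left.\begin{aligned}
\min_{\Omega\in\OO}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_\Omega dx\\
\text{s.t.}\quad&-\Delta y+\beta(y)=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{aligned}\quad\right\}
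\end{equation}
where each admissible domain $\Omega\in\OO$ contains the observation set $E$. In terms of shape functions $g\in\Fs$ and the sets $\Omega_g:=\operatorname{int}\{x\in D:g(x)\le0\}$, it becomes
\begin{equation}\tag{$P$}\label{P}
\left.\begin{aligned}
\min_{g\in\Fs}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H(g))\,dx\\
\text{s.t.}\quad&-\Delta y+\beta(y)=f\ \text{ in }\Omega_g,\qquad y=0\ \text{ on }\partial\Omega_g,
\end{aligned}\quad\right\}
\end{equation}
with $H:=\chi_{(0,\infty)}$. Given a local minimizer $\bar g$ of \eqref{P}, Barbu's adapted penalization \cite{barbu} leads to
\begin{equation}\tag{$P_\e$}\label{Pe}
\left.\begin{aligned}
\min_{g\in\FF}\quad&\int_E(y-y_d)^2\,dx+\alpha\int_D(1-H_\e(g))\,dx+\frac12\|g-\bar g\|_\WW^2\\
\text{s.t.}\quad&-\Delta y+\beta(y)+\frac1\e H_\e(g)y=f+\e g\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.
\end{aligned}\quad\right\}
\end{equation}
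Here $H_\e$ regularizes $H$, and $\FF$ is a closed convex subset of a Hilbert space $\WW$. The main result of \cite{betz}, Theorem 5.2 there, assumes a sign condition on $f$ and $y_d$. It provides local minimizers of \eqref{Pe} that converge to $\bar g$ in $\WW$ and whose states converge weakly in $\hd$.

The obstacle is that the optimality of $\bar g$ refers to $\Fs$, whereas the minimizers of \eqref{Pe} lie in the much larger set $\FF$. The proof in \cite{betz}, which is the only one we know of, moves these minimizers back into $\Fs$. It shows that $\Fs$ is $L^2$-dense in $\FF$ by three successive approximations, the last of which uses Sard's theorem. It then controls the error by Lipschitz estimates for the solution operator, and compares the two state equations by means of a reparametrization and a second penalization limit.

Our aim is to show that none of these steps is needed. Under the sign condition, drilling a hole outside $\bar E$ cannot increase the cost, and a small hole changes $\bar g$ only slightly in $\ld$. At a local minimizer the cost must therefore stay the same. By the strong maximum principle, this forces the optimal state to vanish outside $\bar E$ on the component containing $E$. The potential in \eqref{Pe} vanishes on $\bar E$ for \emph{every} $g\in\FF$, so one comparison gives
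\[
j_\e(g)\ \ge\ \JJ(\bar g)+\tfrac12\|g-\bar g\|_\WW^2-c\,\e\|g\|_{\ld}\qquad\forall\,g\in\FF,
\]
where $\JJ$ and $j_\e$ are the reduced objectives of \eqref{P} and \eqref{Pe}. Since $j_\e(\bar g)\to\JJ(\bar g)$, the global minimizers of $j_\e$ converge to $\bar g$.

The tools are classical. Small holes are the variations behind the topological derivative \cite{sz}, although we need no asymptotic expansion. Monotonicity of the cost under inclusion is familiar from the existence theory of \cite{bdm}. Dropping the term $\e g$ and combining the sign condition with the weak comparison principle is taken from \cite[Lem.\,4.12]{betz}. The convergence of the states combines the penalization argument of \cite{npt,betz} with Minty's monotonicity device. Our contribution is Proposition \ref{prop:hole} and its use in place of density. No result of \cite{betz} enters the proofs.

Section \ref{sec:2} fixes the setting and recalls standard facts on the state equation. Section \ref{sec:3} contains the hole argument. Section \ref{sec:4} gives the lower bound, the convergence of the states and the solvability of \eqref{Pe}. The main results, Theorem \ref{thm:main} and Corollary \ref{cor:shape}, follow in section \ref{sec:5}. Two conventions implicit in \cite{betz} are spelled out in Remarks \ref{rem:null} and \ref{rem:comp}. The appendix justifies the first of them and is not part of the proof.

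\section{The shape optimization problem}\label{sec:2}

Let $D\subset\R^2$ be a bounded $C^{1,1}$ domain, $f\in\ld$, $y_d\in L^2(E)$ and $\alpha\ge0$. We write $\mu$ for the Lebesgue measure and set $\|v\|_{\hd}:=\|\nabla v\|_{\ld}$. The following assumptions are in force in sections \ref{sec:2}--\ref{sec:5}.

\begin{assumption}[The nonlinearity]\label{as:beta}
$\beta:\R\to\R$ is non-decreasing and locally Lipschitz continuous.
\end{assumption}

\begin{assumption}[The observation set]\label{as:E}
$E$ is a non-empty domain with $\bar E\subset D$ and $\mu(\partial E)=0$.
\end{assumption}

\begin{assumption}[The sign condition]\label{as:sign}
Either $f\ge\beta(0)$ a.e.\ in $D$ and $y_d\le0$ a.e.\ in $E$, or $f\le\beta(0)$ a.e.\ in $D$ and $y_d\ge0$ a.e.\ in $E$.
\end{assumption}

\begin{remark}[The boundary of $E$]\label{rem:null}
The condition $\mu(\partial E)=0$ is not listed in \cite[Assumption 2.3]{betz}. It is used there in the proof of Lemma 3.3, in the form $\mu(\{\operatorname{dist}(\cdot,E)\le1/m\}\setminus E)\to0$, and it is stated in \cite[Assumption 2.2]{betz3}. Without it the theorem is false; see Appendix \ref{app}. We require no other regularity of $E$.
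\end{remark}

We may subtract $\beta(0)$ from both $\beta$ and $f$. In the second case of Assumption \ref{as:sign} we also replace $y,y_d,f,\beta$ by $-y,-y_d,-f,-\beta(-\,\cdot)$. This preserves controls and objective values, and turns $+\e g$ into $-\e g$ in \eqref{Pe}. Hence we assume
\begin{equation}\label{sign}
\beta(0)=0,\qquad f\ge0,\qquad y_d\le0,
\end{equation}
and write the right-hand side in \eqref{Pe} as $f+\sigma\e g$ with a fixed $\sigma\in\{-1,1\}$.

\subsection{The admissible set}

The admissible shape functions are
\[
\Fs:=\{g\in C^2(\bar D):\ g<0\text{ in }E,\ \ |g|+|\nabla g|>0\text{ in }D,\ \ g>0\text{ on }\partial D\}.
\]
For $g\in\Fs$, the implicit function theorem shows that $\Omega_g=\{g<0\}$ is an open set of class $C^2$ whose boundary is the compact null set $\{g=0\}$. We denote its component containing $E$ by $\omega_g$, and put $\OO:=\{\omega_g:g\in\Fs\}$.

Functions on subsets of $D$ are extended by zero. For an open set $U\subset D$ of class $C^1$ we then have \cite[Prop.\,9.18]{brezis}
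\begin{equation}\label{H10}
H^1_0(U)=\{v\in\hd:\ v=0\text{ a.e.\ in }D\setminus U\}.
\end{equation}

\subsection{The state equation and local optimality}

For bounded $y\in\hd$ let $Ay:=-\Delta y+\beta(y)\in H^{-1}(D)$. As $\beta$ is non-decreasing,
\begin{equation}\label{mono}
\langle Ay-Av,y-v\rangle\ge\|y-v\|_{\hd}^2 .
\end{equation}
The next lemma is standard. We include its proof for completeness.

\begin{lemma}\label{lem:pde}
Let $U\subset D$ be open and of class $C^{1,1}$, and let $0\le V\in L^\infty(D)$.
\begin{enumerate}
\item[(a)] For $h\in\ld$, the equation $Ay+Vy=h$ in $U$ has a unique solution $y\in H^1_0(U)\cap C(\bar D)$. It satisfies $\|y\|_{L^\infty(D)}\le c_U\|h\|_{\ld}$, and $y\ge0$ if $h\ge0$.
\item[(b)] If $u\in H^1_0(U)$ and $0\le z\in\hd$ are bounded and $Au+Vu=Az+Vz$ in $U$, then $u\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $-\Delta:H^2(U)\cap H^1_0(U)\to L^2(U)$ is an isomorphism \cite[Thm.\,9.15, Lem.\,9.17]{gt}, and $H^2(U)\hookrightarrow C(\bar U)$. Let $w\ge0$ be the preimage of $|h|$. Truncate the argument of $\beta$ at $\pm\|w\|_{L^\infty}$, and solve the truncated equation by minimizing its convex, coercive energy on $H^1_0(U)$. Testing the equations for $\pm y-w$ with $(\pm y-w)^+$ gives $|y|\le w$. So the truncation is inactive, the bound holds, and $y\in H^2(U)$. Uniqueness follows from \eqref{mono}, and the sign from testing with $\min\{y,0\}$.

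(b) By \eqref{H10}, $(u-z)^+\in H^1_0(U)$. Testing with this function gives $\|(u-z)^+\|_{\hd}^2\le0$.
\end{proof}

For $g\in\Fs$, let $\cS(g)\in H^1_0(\Omega_g)\cap C(\bar D)$ be the solution of $Ay=f$ in $\Omega_g$. It is non-negative. The reduced objective of \eqref{P} is
\[
\JJ(g):=\int_E(\cS(g)-y_d)^2\,dx+\alpha\,\mu(\Omega_g).
\]

\begin{definition}\label{def:loc}
A function $\bar g\in\Fs$ is a local minimizer of \eqref{P} if, for some $r>0$, we have $\JJ(\bar g)\le\JJ(g)$ for all $g\in\Fs$ with $\|g-\bar g\|_{\ld}\le r$. Local minimizers of \eqref{Pe} are defined in the same way, again with the $\ld$ distance.
\end{definition}

\section{Structure of locally optimal shapes}\label{sec:3}

From now on $\bar g$ is a local minimizer of \eqref{P}, and
\[
\Omega:=\Omega_{\bar g},\qquad\omega:=\omega_{\bar g},\qquad\bar y:=\cS(\bar g).
\]
We use the strong maximum principle in the following form \cite[Thm.\,8.19]{gt}. Let $G$ be a bounded domain and $0\le q\in L^\infty(G)$. If a weak solution $0\le w\in H^1(G)$ of $-\Delta w+qw=0$ vanishes on a disc, then $w=0$ in $G$.

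\begin{proposition}\label{prop:hole}
We have $\alpha\,\mu(\Omega\setminus\bar E)=0$, and $\bar y=0$ in $\omega\setminus\bar E$.
\end{proposition}

\begin{proof}
If $\Omega\subset\bar E$, there is nothing to prove. Otherwise let $x_0\in\Omega\setminus\bar E$, write $B_\rho$ for the open disc of radius $\rho$ about $x_0$, and take $\rho$ so small that $\bar B_{2\rho}\subset\Omega\setminus\bar E$. Fix a smooth non-decreasing $\theta:\R\to[-1,1]$ with $\theta(1)=0$, $\theta'(1)>0$ and $\theta=1$ on $[4,\infty)$. Set
\[
g(x):=\theta\big(|x-x_0|^2/\rho^2\big)\,\bar g(x).
\]
Outside $\bar B_{2\rho}$ we have $g=\bar g$. On $\bar B_{2\rho}$ we have $\bar g<0$, so the zeros of $g$ there form the circle $\partial B_\rho$, on which $\nabla g\ne0$. Thus
\[
g\in\Fs,\qquad\Omega_g=\Omega\setminus\bar B_\rho,\qquad\|g-\bar g\|_{\ld}=O(\rho).
\]
Let $y:=\cS(g)$. Lemma \ref{lem:pde}(b) on $\Omega_g$ gives $w:=\bar y-y\ge0$, and $y-y_d\ge0$ in $E$ by \eqref{sign}. For all small $\rho$, local optimality therefore yields
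\[
0\ \ge\ \JJ(\bar g)-\JJ(g)=\int_E\big(w^2+2w(y-y_d)\big)\,dx+\alpha\pi\rho^2\ \ge\ \int_Ew^2\,dx+\alpha\pi\rho^2 .
\]
Hence $\alpha=0$, which proves the first claim, and $w=0$ in $E$.

Now suppose that $x_0\in\omega$. The open set $G:=\omega\setminus\bar B_\rho$ contains $E$. It is connected, because paths in $\omega$ can be diverted through the annulus $B_{2\rho}\setminus\bar B_\rho$. In $G$ we have $-\Delta w+qw=0$, where $q:=(\beta(\bar y)-\beta(y))/w$ on $\{w\ne0\}$ and $q:=0$ elsewhere. By Assumption \ref{as:beta}, $q$ is bounded and non-negative, so the strong maximum principle gives $w=0$ in $G$. By continuity, $\bar y=y=0$ on $\partial B_\rho$. Letting $\rho\to0$ gives $\bar y(x_0)=0$.
\end{proof}

\begin{remark}\label{rem:rigid}
For $\alpha>0$ the proposition says that $E\subset\Omega\subset\bar E$. So the sign condition and $L^2$-local optimality together are very restrictive, and this is what makes a short proof possible. The density theorem \cite[Prop.\,3.1]{betz} involves no sign condition and remains of independent interest.
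\end{remark}

\section{The approximating control problem}\label{sec:4}

Fix $s\in(1,2]$. The control space and the admissible set of \eqref{Pe} are
\[
\WW:=\{g\in\ld:\ g|_{D\setminus\bar E}\in H^s(D\setminus\bar E)\},\qquad
\FF:=\{g\in\WW:\ g\le0\text{ a.e.\ in }E\},
\]
with $\|g\|_\WW^2:=\|g\|_{\ld}^2+\|g\|_{H^s(D\setminus\bar E)}^2$. Note that $\Fs\subset\FF$. The function $H_\e$ equals $0$ on $(-\infty,0]$, equals $1$ on $[\e,\infty)$, and is given by $H_\e(t)=t^2(3\e-2t)/\e^3$ in between. It is continuous with values in $[0,1]$.

We need two properties of this setting. First, since $\mu(\partial E)=0$,
\begin{equation}\label{zero}
H_\e(g)=0\quad\text{a.e.\ in }\bar E\qquad\forall\,g\in\FF .
\end{equation}
Second, since $s>1$, the Sobolev embedding on discs shows that each $g\in\WW$ is continuous in $D\setminus\bar E$, with
\begin{equation}\label{sob}
\|g\|_{C(K)}\le c_K\|g\|_\WW\qquad\text{for every compact }K\subset D\setminus\bar E .
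\end{equation}

Let $S_\e(g)\in\hd\cap C(\bar D)$ be the solution of $Ay+\e^{-1}H_\e(g)y=f+\sigma\e g$ in $D$, given by Lemma \ref{lem:pde}(a). The reduced objective of \eqref{Pe} is
\[
j_\e(g):=\int_E(S_\e(g)-y_d)^2\,dx+\alpha\int_D(1-H_\e(g))\,dx+\frac12\|g-\bar g\|_\WW^2 .
\]

\subsection{A lower bound for the objective}

\begin{lemma}\label{lem:lower}
There is a constant $c$ such that, for all $\e>0$ and all $g\in\FF$,
\[
j_\e(g)\ \ge\ \JJ(\bar g)+\tfrac12\|g-\bar g\|_\WW^2-c\,\e\|g\|_{\ld}.
\]
\end{lemma}

\begin{proof}
Put $V:=\e^{-1}H_\e(g)$ and $y:=S_\e(g)$, and let $0\le z\in\hd$ solve $Az+Vz=f$ in $D$. By \eqref{mono} and Poincar\'e's inequality, $\|y-z\|_{\ld}\le c_D\,\e\|g\|_{\ld}$.

Proposition \ref{prop:hole} and \eqref{zero} give $V\bar y=0$ a.e.\ in $\omega$. So $\bar y|_\omega\in H^1_0(\omega)$ solves the same equation in $\omega$ as $z$, and Lemma \ref{lem:pde}(b) yields $\bar y\le z$ in $\omega\supset E$. Since $\bar y-y_d\ge0$ in $E$,
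\begin{align*}
\int_E\big((y-y_d)^2-(\bar y-y_d)^2\big)\,dx&\ge2\int_E(\bar y-y_d)(y-\bar y)\,dx\\
&\ge2\int_E(\bar y-y_d)(y-z)\,dx\ \ge\ -c\,\e\|g\|_{\ld}.
\end{align*}
Finally, \eqref{zero} and Proposition \ref{prop:hole} give $\alpha\int_D(1-H_\e(g))\,dx\ge\alpha\,\mu(\bar E)\ge\alpha\,\mu(\Omega)$.
\end{proof}

\subsection{Convergence of the states}

\begin{lemma}\label{lem:conv}
If $g_\e\in\FF$ and $g_\e\to\bar g$ in $\WW$ as $\e\searrow0$, then $S_\e(g_\e)\to\bar y$ in $\hd$.
\end{lemma}

\begin{proof}
Put $y_\e:=S_\e(g_\e)$, $V_\e:=\e^{-1}H_\e(g_\e)$ and $f_\e:=f+\sigma\e g_\e$, so that $f_\e\to f$ in $\ld$. If $v\in\hd$ is bounded and $V_\e v=0$, then testing with $y_\e-v$ and using \eqref{mono} gives
\begin{equation}\label{energy}
\|y_\e-v\|_{\hd}^2+\int_DV_\e y_\e^2\,dx\le\langle f_\e-Av,y_\e-v\rangle .
\end{equation}
The choice $v=0$ shows that $\|y_\e\|_{\hd}$ and $\int_DV_\e y_\e^2\,dx$ stay bounded. So every sequence $\e\searrow0$ has a subsequence along which $y_\e\to\hat y$ weakly in $\hd$ and a.e. It suffices to prove the claim along such a subsequence. On $\{\bar g>0\}\subset D\setminus\bar E$ we have $V_\e\to\infty$ pointwise, by \eqref{sob}. Fatou's lemma gives $\hat y=0$ a.e.\ there, and so $\hat y\in H^1_0(\Omega)$ by \eqref{H10}.

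For $\delta>0$, the function $v_\delta:=(\bar y-\delta)^+$ vanishes outside the compact set $K:=\{\bar y\ge\delta\}\subset\Omega$. We claim that $V_\e v_\delta=0$ for small $\e$. By Proposition \ref{prop:hole}, $K\cap\omega\subset\bar E$, and there \eqref{zero} applies. The compact set $K\setminus\omega$ lies in the other components of $\Omega$, which are open and disjoint from $E$, hence from $\bar E$. By \eqref{sob}, $g_\e<0$ on $K\setminus\omega$ for small $\e$. This proves the claim, and \eqref{energy} with $v=v_\delta$ gives
\[
\limsup_{\e\searrow0}\|y_\e-\bar y\|_{\hd}\le\|v_\delta-\bar y\|_{\hd}+\langle f-Av_\delta,\hat y-v_\delta\rangle^{1/2}.
\]
Since $\bar y\ge0$, we have $v_\delta\to\bar y$ uniformly and in $\hd$ as $\delta\searrow0$. The right-hand side thus tends to $\langle f-A\bar y,\hat y-\bar y\rangle^{1/2}$, which is zero because $\hat y-\bar y\in H^1_0(\Omega)$.
\end{proof}

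\subsection{Existence of minimizers}

\begin{lemma}\label{lem:ex}
For each $\e>0$, the problem \eqref{Pe} has a global minimizer.
\end{lemma}

\begin{proof}
A minimizing sequence is bounded in $\WW$, and $\FF$ is closed and convex. So we may assume that $g_n\rightharpoonup g\in\FF$ in $\WW$. By \eqref{sob}, point evaluations in $D\setminus\bar E$ are bounded linear functionals on $\WW$, so $g_n\to g$ pointwise there. With \eqref{zero} and dominated convergence, this gives $H_\e(g_n)\to H_\e(g)$ in $\ld$. Subtracting the state equations and using \eqref{mono}, we obtain
\[
\|S_\e(g_n)-S_\e(g)\|_{\hd}\le\big\|\sigma\e(g_n-g)-\e^{-1}\big(H_\e(g_n)-H_\e(g)\big)S_\e(g)\big\|_{H^{-1}(D)}\to0,
\]
because $\ld$ embeds compactly in $H^{-1}(D)$. Thus the first two terms of $j_\e(g_n)$ converge to those of $j_\e(g)$. The third is weakly lower semicontinuous, so $g$ is a minimizer.
\end{proof}

\section{Relation between \texorpdfstring{\eqref{Pe}}{the approximating problem} and shape optimization}\label{sec:5}

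Global minimizers are local minimizers and strong convergence implies weak convergence, so the following result contains \cite[Thm.\,5.2]{betz}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:beta}--\ref{as:sign} hold, and let $\bar g\in\Fs$ be a local minimizer of \eqref{P} in the sense of Definition \ref{def:loc}. Then \eqref{Pe} has a global minimizer $\bar g_\e$ for each $\e>0$. For every choice of these minimizers,
\[
\bar g_\e\to\bar g\quad\text{in }\WW\qquad\text{and}\qquad S_\e(\bar g_\e)\to\cS(\bar g)\quad\text{in }\hd\qquad\text{as }\e\searrow0 .
\]
\end{theorem}

\begin{proof}
Existence is Lemma \ref{lem:ex}. Lemma \ref{lem:conv} with $g_\e=\bar g$, together with the bounded pointwise convergence $H_\e\to H$, shows that $j_\e(\bar g)\to\JJ(\bar g)$. Put $d_\e:=\|\bar g_\e-\bar g\|_\WW$. From Lemma \ref{lem:lower} and $j_\e(\bar g_\e)\le j_\e(\bar g)$ we get
\[
\tfrac12d_\e^2\le j_\e(\bar g)-\JJ(\bar g)+c\,\e\big(\|\bar g\|_{\ld}+d_\e\big).
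\]
Since $c\,\e d_\e\le\frac14d_\e^2+c^2\e^2$, it follows that $d_\e\to0$. Lemma \ref{lem:conv} with $g_\e=\bar g_\e$ now gives the convergence of the states.
\end{proof}

\begin{remark}[Several components]\label{rem:comp}
We let $\cS(g)$ solve the state equation on all of $\Omega_g$, as written in \eqref{P}. In \cite[Def.\,4.8]{betz}, $\Omega_g$ is identified with its component $\omega_g$. The two readings give the same state on $\omega_g$, and hence the same tracking term. They agree on all of $D$ if $\Omega_g$ is connected, which holds for $g=\bar g$ whenever $\alpha>0$, by Remark \ref{rem:rigid}. If $\Omega_{\bar g}$ is disconnected, the limit in $\hd$ has to be read as we do, because Lemma \ref{lem:conv} applies to every family in $\FF$ that converges to $\bar g$ in $\WW$.
\end{remark}

We also recover \cite[Cor.\,5.4]{betz}.

\begin{corollary}[Optimal shapes]\label{cor:shape}
Let $\Omega^\star\in\OO$ be optimal for \eqref{PO}, and let $g^\star\in\Fs$ satisfy $\Omega_{g^\star}=\Omega^\star$. Then the conclusions of Theorem \ref{thm:main} hold with $\bar g=g^\star$.
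\end{corollary}

\begin{proof}
Let $g\in\Fs$. The value $\JJ(g^\star)$ is the cost of $\Omega^\star$ in \eqref{PO}, so it is at most the cost of $\omega_g$. The latter is at most $\JJ(g)$, since the states agree on $E$ and $\omega_g\subset\Omega_g$. Hence $g^\star$ minimizes \eqref{P}, and Theorem \ref{thm:main} applies.
\end{proof}

\appendix
\section{An observation set with boundary of positive measure}\label{app}

We used $\mu(\partial E)=0$ only to obtain \eqref{zero}. So the proof holds for every domain $E$ with $\bar E\subset D$ if the constraint in $\FF$ is imposed a.e.\ in $\bar E$. With the constraint imposed only in $E$, the following example shows that the condition cannot be dropped, even for local minimizers of \eqref{Pe}.

Let $B$ and $D$ be the open discs of radii $1$ and $2$ about the origin. Let $C\subset[0,\frac12]$ be compact, nowhere dense and of positive length, and put $K:=C\times C$ and $E:=B\setminus K$. Then $E$ is open and $\bar E=\bar B$. Each point of $E$ lies on a horizontal or vertical chord of $B$ that avoids $K$, and this chord meets the annulus $\{\frac34<|x|<1\}\subset E$. So $E$ is a domain. Take $\beta=0$, $f=0$, $y_d=0$ and $\alpha=1$. Then $\JJ(g)=\mu\{g\le0\}\ge\pi$ on $\Fs$, and $\bar g(x):=|x|^2-1$ is a global minimizer of \eqref{P}.

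Suppose that $g_\e\in\FF$ and $g_\e\to\bar g$ in $\ld$. We show that $g_\e$ is not a local minimizer of \eqref{Pe} when $\e$ is small. Since $-1\le\bar g\le-\frac12$ on $K$, the set $\{x\in K:-2\le g_\e(x)\le0\}$ then has positive measure. Choose a subset $N$ of it with arbitrarily small measure $m>0$. Let $g:=\e$ on $N$ and $g:=g_\e$ elsewhere. As $N$ meets neither $E$ nor $D\setminus\bar E$, we have $g\in\FF$, and the $H^s$ part of the norm is unchanged. Moreover, $\|g-g_\e\|_{\ld}\le3\sqrt m$.

Below, $c$ is independent of $\e$ and $m$. By Lemma \ref{lem:pde}(a), the states $y:=S_\e(g)$ and $y_\e:=S_\e(g_\e)$ satisfy $|y|,|y_\e|\le c\,\e$. With $V:=\e^{-1}H_\e(g)$,
\[
(-\Delta+V)(y-y_\e)=\e(g-g_\e)-\e^{-1}\chi_Ny_\e=:h,\qquad|h|\le c\,\chi_N .
\]
Let $p\in\hd$ solve $(-\Delta+V)p=\chi_E(y+y_\e)$. Then $|p|\le c\,\e$ by the same lemma, so $\int_E(y^2-y_\e^2)\,dx=\int_Dhp\,dx\le c\,\e m$. The volume term decreases by $m$, and the last term of $j_\e$ increases by at most $\frac12(1+\e)^2m$. Hence, for small $\e$,
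\[
j_\e(g)-j_\e(g_\e)\le\big(c\,\e-1+\tfrac12(1+\e)^2\big)\,m<0 .
\]
Since $m$ can be arbitrarily small, $g_\e$ is not a local minimizer.

\end{document}
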